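# The Capacity of Error-Correcting Monotone Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(n,d)$-monotone encoding is an inclusion-preserving injection from the subsets of $[n]$ of size at most $d$ to binary words. It is $r$-error-correcting if the subset can still be recovered after up to $r$ zeros are turned into ones.

This paper asks how many errors such an encoding can correct at no asymptotic cost in length. Our contributions are as follows. (1) When $d\to\infty$ and $n/d\to\infty$, we determine the optimal length up to a factor $1+o(1)$, for every $r$. The length is $(1+o(1))\log_2\binom nd$ if and only if $r\le(\frac12+o(1))\log_2(n/d)$. Beyond this threshold it is given by an entropy equation. (2) For every fixed $d$, the optimal length without errors is $d\log_2 n+O_d(1)$, which Alon and Hod proved for $d=2$. Together, the two results show that error-free monotone encodings have rate $1-o(1)$ whenever $d=o(n)$. The constructions are probabilistic, and we make no claim about their running time.

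## 1 Introduction

Suppose that a set $S\subseteq[n]$ of at most $d$ items arrives one item at a time. It is to be kept in a memory whose cells can change from 0 to 1 but never back, and the contents should depend only on $S$, not on the order of arrival. The map from sets to memory states must then be injective and monotone. Moran, Naor and Segev [6], motivated by vote storage, asked how long such a *monotone encoding* must be. The outcome vector of a separable group testing matrix is one example, but a general encoding may use any monotone function of $S$ in each coordinate.

The first goal is short length. Counting gives the lower bound $\log\binom n{\le d}$, where logarithms are in base 2. Alon and Hod [1] proved that the optimal length is $\Theta(d\log(n/d))$, and that it is $2\log n+O(1)$ for $d=2$. To our knowledge, the leading constant was not known for any fixed $d\ge3$, or for growing $d=o(n)$.

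The second goal is tolerance to errors. Error correction has been studied for ordinary write-once memory codes (see [10]), where the state may depend on the history. For monotone encodings it was introduced by Ngo, Porat and Rudra [8], who allow $r$ cells to flip from 0 to 1. Let $t^*(n,d,r)$ be the optimal length in their model. They give the lower bound
$$\Omega\Big(d\log\frac nd+r\log\frac{d\log(n/d)}r\Big),$$
and they state an upper bound of $O(d\log(n/d)+r\log d)$ [8, Corollary 21]. The upper bound cannot hold in that generality. Every insertion must set $r+1$ new cells, so $t^*(n,d,r)\ge d(r+1)$ (Lemma 3).

This last observation suggests a sharper question. An encoding of rate close to one must already fill about half of its cells when $|S|=d$. That is about $\frac12\log(n/d)$ cells per insertion. Can the cells that are being written anyway also do all of the error correction?

### 1.1 Our Main Result

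We show that they can. Let $h$ be the binary entropy function. For $\rho\le\frac12$ put $p(\rho)=\frac12$. For $\rho>\frac12$ let $p(\rho)$ be the unique $p\in(\frac12,1)$ with $p/h(p)=\rho$. Define
$$\kappa(\rho)=\frac1{h(p(\rho))}.$$
Theorem 4 states that if $d\to\infty$ and $n/d\to\infty$, then, uniformly in $r$,
$$t^*(n,d,r)=(1+o(1))\,\kappa\Big(\frac{r+1}{\log(n/d)}\Big)\,d\log\frac nd .$$

The function $\kappa$ is continuous. It equals 1 up to $\rho=\frac12$, increases strictly after that point, and satisfies $\kappa(\rho)/\rho\to1$ as $\rho\to\infty$. In this regime, then, the first $\frac12\log(n/d)$ errors are free. Correcting $\log(n/d)$ errors costs a factor of about $1.29$. For $r\gg\log(n/d)$ the length is $(1+o(1))rd$.

The formula says that there is only one asymptotic obstruction: there must be at least $\binom nd$ words of weight at least $d(r+1)$. Some growth condition on $d$ is necessary. For $d=1$ the codewords form an ordinary code for asymmetric errors, and sphere packing shows that a linear number of errors is never free.

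### 1.2 Other Results and Related Ideas

*Fixed $d$.* Theorem 5 shows that $t^*(n,d,0)=d\log n+O_d(1)$ for every fixed $d$. With Theorem 4, this gives rate $1-o(1)$ without errors for all $d=o(n)$.

*Two-sided errors.* Theorem 4 also gives the optimal length when errors occur in both directions (Section 6).

*Borrowed ideas.* Resolving collisions by fixed priorities, so that a table does not depend on the insertion order, goes back to ordered hashing [2] and history-independent hashing [4, 7]. Lemma 8 adapts the halving scheme of [1, 6] to multisets and to distances. We use an expander as an $\ell_1$ sketch, as in [3], and we bound an upper tail by high moments, as in [5]. The local analysis of a greedy process in Section 5.5 is in the spirit of [9]. All the facts of this kind that we need are proved below.

## 2 Error-Correcting Monotone Encodings

We identify words of length $t$ with subsets of $[t]$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and vectors are ordered coordinatewise. For words $X,X'$ let
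$$\Delta(X,X')=\max\big(|X\setminus X'|,\,|X'\setminus X|\big).$$

**Definition 1.** *An $(n,d)$-monotone encoding of length $t$ is an injection $E:\binom{[n]}{\le d}\to2^{[t]}$ such that $S\subseteq S'$ implies $E(S)\subseteq E(S')$. It corrects $(e_0,e_1)$ errors if $S$ is determined by every word obtained from $E(S)$ by at most $e_0$ flips from 0 to 1 and at most $e_1$ flips from 1 to 0. It is $r$-error-correcting if it corrects $(r,0)$ errors.*

**Proposition 2.** *$E$ corrects $(e_0,e_1)$ errors if and only if $\Delta(E(S),E(S'))>e_0+e_1$ for all $S\ne S'$.*

*Proof.* Suppose that a word can arise from both $X$ and $X'$. Each position of $X\setminus X'$ was either lost from $X$ or added to $X'$, so $|X\setminus X'|\le e_0+e_1$. The same holds for $X'\setminus X$.

Conversely, suppose that both differences have size at most $e_0+e_1$. Add to $X\cap X'$ exactly $e_0$ positions of each difference, or the whole difference if it is smaller. The result can arise from both words. ∎

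## 3 Intuition behind the Constructions

Suppose that every item of $S$ had a private block of $m$ cells in which to write a word of weight $w$. Each insertion would set $w$ cells, and each item would carry $\log\binom mw$ bits. These are the parameters we want. However, blocks cannot be handed out in order of arrival, and assigning them by hashing wastes a constant fraction of the space.

We let the items share one table of $md$ cells and take turns. In each of $w$ rounds, every item takes its favorite free cell according to a random list. The set of occupied cells is monotone in $S$. An item's picks are spread evenly over the filling of the table. As a result, whatever the other items do, its picks all fall inside a prescribed final state with probability at most $1/\binom mw$. A private block would give the same bound. For fixed $d$, this and a matching argument suffice.

For growing $d$, some pairs of sets still receive nearly the same word, and we must separate them with $o(md)$ further cells. We select a small subset $U(S)\subseteq S$, monotone in $S$, that tells the members of every such pair apart. Since $U(S)$ is small, we can afford to encode it wastefully.

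A short linear sketch forces the two sets of a problematic pair to differ either in boundedly many items or in $\Omega(d)$ items. Pairs of the second kind are so rare that a bounded number of items of $S$ handles all of them. For pairs of the first kind, the table itself must supply almost all of the distance. The danger is that long chains of displaced picks may end in the same cells. We prevent long chains by grouping the rounds into a bounded number of simultaneous phases, and we record the few collisions that this causes.

## 4 Bounds

In this section $n>d$, $\lambda=\log(n/d)$ and $\rho=(r+1)/\lambda$.

**Lemma 3.** *We have $t^*(n,d,r)\ge d(r+1)$ and $t^*(n,d,r)\ge\kappa(\rho)\,d\lambda$.*

*Proof.* Let $E$ be $r$-error-correcting of length $t$. By monotonicity and Proposition 2, adding an item increases the weight by at least $r+1$. So the $\binom nd\ge2^{d\lambda}$ sets of size $d$ have distinct words of weight at least $d(r+1)$. This proves the first bound, and also the second when $\rho\le\frac12$.

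Let $\rho>\frac12$ and suppose that $t<\kappa(\rho)d\lambda$. Then $p'=d(r+1)/t$ exceeds $\rho/\kappa(\rho)=p(\rho)>\frac12$. The number of words of weight at least $p't$ is at most $2^{th(p')}<2^{d\lambda}$, a contradiction. ∎

**Theorem 4.** *If $d\to\infty$ and $n/d\to\infty$, then $t^*(n,d,r)=(1+o(1))\kappa(\rho)\,d\log(n/d)$, uniformly in $r\ge0$.*

**Theorem 5.** *For every fixed $d\ge1$, $t^*(n,d,0)=d\log n+O_d(1)$.*

Theorem 4 follows from the next statement, which is proved in Sections 5.2–5.6.

**Theorem 6.** *For all $0<\beta<1$ and $\sigma>0$ there is an $m_0$ with the following property. If $m,d\ge m_0$ are integers and*
$$r+1\le(\beta-\sigma)m,\qquad \log(n/d)\le(h(\beta)-\sigma)m,$$
*then $t^*(n,d,r)\le(1+\sigma)md$.*

*Proof of Theorem 4.* The lower bound is Lemma 3. For the upper bound, take any sequence of parameters with $d,\lambda\to\infty$. It suffices to treat subsequences along which $p(\rho)$ converges, say to $p_0\in[\frac12,1]$.

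Put $\mu=\kappa(\rho)\lambda$. Then $\mu\to\infty$, $r+1\le p(\rho)\mu$ and $\lambda=h(p(\rho))\mu$. Fix $\tau>0$, and let $\beta=p_0/(1+\tau)$ and $m=\lceil(1+2\tau)\mu\rceil$. Concavity gives $h(p_0)\le(1+\tau)h(\beta)$. Hence
$$\limsup\frac{r+1}m\le\frac{1+\tau}{1+2\tau}\,\beta,\qquad \limsup\frac\lambda m\le\frac{1+\tau}{1+2\tau}\,h(\beta).$$
As $\beta$ and $h(\beta)$ are positive, Theorem 6 eventually applies with some fixed $\sigma<\tau$. It gives $t^*\le(1+\tau)(1+2\tau+o(1))\mu d$. Now let $\tau\to0$. ∎

## 5 Constructions

### 5.1 Round-Robin Picking

Give every pair $(x,j)\in[n]\times[w]$ an independent, uniformly random ordering of $[t]$, called its *list*. Given $S$ with $w|S|\le t$, process the pairs with $x\in S$ in order of $j$, breaking ties by $x$. Each pair takes the first free cell on its list. Let $Y(S)$ be the set of cells taken, so that $|Y(S)|=w|S|$.

The map $Y$ is monotone. To see this, run the processes for $S\subseteq S'$ side by side, and assume that every cell taken so far under $S$ is taken under $S'$. The next cell picked under $S$ is then either already taken under $S'$ or is picked under $S'$ as well.

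**Lemma 7.** *Let $|S|=k$, $A\subseteq S$, and $X\subseteq[t]$ with $|X|=\xi\ge wk$. Conditioned on any values of the lists of the items outside $A$,*
$$\Pr[Y(S)\subseteq X]\le\pi_k(\xi)^{|A|},\qquad\text{where }\ \pi_k(\xi)=\prod_{j=0}^{w-1}\frac{\xi-jk}{t-jk}.$$

*Proof.* Reveal the lists of $A$ as they are used. Before a pick in round $j+1$, some number $i\ge jk$ of cells are taken. If they all lie in $X$, a pick by an item of $A$ lies in $X$ with probability $(\xi-i)/(t-i)\le(\xi-jk)/(t-jk)$. ∎

*Proof of Theorem 5.* The lower bound is by counting, and the case $d=1$ is trivial. Let $d\ge2$. Strict concavity gives $h(s/2)>s$ for $0<s<1$. We can therefore fix $\beta<\frac12$ such that $h(\beta k/d)>k/d$ for $1\le k<d$. Let
$$t=\lceil d\log n\rceil+c_0,\qquad w=\lfloor\beta t/d\rfloor,$$
where the constant $c_0$ is chosen below and $n$ is large. Implied constants depend only on $d$.

*Sets of size $k<d$.* We have $\pi_k(wk)\le\binom{\lfloor t/k\rfloor}w^{-1}$. By the choice of $\beta$, this gives $n\pi_k(wk)\le n^{-\alpha}$ for some $\alpha=\alpha(d)>0$. Let $f=\lceil(d+1)/\alpha\rceil$.

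Suppose that the $k$-sets with a common value $Y(S)=X$ cover at least $f$ items. Choose among them sets $S_1,S_2,\dots$, each containing a new item, until they cover $g$ items with $f\le g<f+d$. For each $g$ there are $O(n^g)$ candidate sequences. Applying Lemma 7 to the new items of each set in turn, a candidate has probability at most $\pi_k(wk)^g$. Summing over $k$, $g$ and $X$ gives $O(2^tn^{-\alpha f})=o(1)$. So with probability $1-o(1)$, the $k$-sets sharing any one value of $Y$ can be given distinct labels of $f$ bits.

*Sets of size $d$.* Let $I$ be the set of integers in $[t/2,\,t/2+\sqrt t]$. For $\xi\in I$ put $\pi=\pi_d(\xi)$ and
$$\mu_\xi=\prod_{i=0}^{wd-1}\frac{\xi-i}{t-i}=\frac{\binom\xi{wd}}{\binom t{wd}}=\frac{\binom{t-wd}{\xi-wd}}{\binom t\xi}.$$
Since $\xi-i\ge(\frac12-\beta)t$, rounding $i$ down to a multiple of $d$ increases each factor by at most a factor $1+O(1/t)$. Hence $\mu_\xi\le\pi^d=O(\mu_\xi)$. Also $\mu_\xi\ge2^{-h(\beta)t}$, so $n\pi\ge n^{1-h(\beta)-o(1)}\ge dt$.

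For $|X|=\xi$, let $N_X$ be the number of $d$-sets $S$ with $Y(S)\subseteq X$. Expand $N_X^t$ as a sum over sequences of $t$ sets, and apply Lemma 7 to the new items of each set. This gives
$$\mathbb E\,N_X^t\le\Big(\sum_{i=0}^d\binom{dt}{d-i}\binom ni\pi^i\Big)^t\le(dt+n\pi)^{dt}\le(2n\pi)^{dt}.$$
By Markov's inequality and a union bound, with probability at least $1-2^{-t}$ all such $X$ satisfy $N_X\le4(2n\pi)^d=O(n^d\mu_\xi)$.

Fix lists with both properties. Let every $d$-set $S$ divide one unit of mass equally among the sizes $\xi\in I$, and then equally among the supersets of $Y(S)$ of that size. A word of weight $\xi$ receives mass
$$O\Big(\frac{n^d}{\sqrt t\,\binom t\xi}\Big)=O(n^d2^{-t})=O(2^{-c_0}),$$
which is at most 1 when $c_0$ is large. By Hall's theorem, the $d$-sets have distinct words $X(S)\supseteq Y(S)$ with weights in $I$.

*The encoding.* Append $d-1$ blocks of $f$ cells. The empty set is encoded by the zero word. A set of size $1\le k<d$ is encoded by $Y(S)$, followed by $k-1$ full blocks, its label, and empty blocks. A set of size $d$ is encoded by $X(S)$ followed by full blocks. This map is monotone. The weight of the first $t$ cells reveals $|S|$, so it is also injective. Its length is $t+(d-1)f=d\log n+O_d(1)$. ∎

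### 5.2 Encoding Sparse Vectors

The following lemma will encode the three small auxiliary parts of the main construction.

**Lemma 8.** *Let $N,D\ge1$ be integers and $1\le M\le N$. There is a monotone map $G$ from $\{z\in\mathbb N^N:\|z\|\le M\}$ to words of length $O(M(D+\log(N/M)))$ such that $|G(z)\triangle G(z')|\ge D\|z-z'\|$ for all $z,z'$. The implied constant is absolute.*

*Proof.* Represent $z$ by its *diagram* $\{(i,j):1\le j\le z_i\}$. Call a set of pairs *light* if it lies in the diagram of a vector of norm at most $2M$.

A light $k$-set is determined by the multiset of its first coordinates and by the gaps between successive second coordinates, starting from 0 for each $i$. These gaps are $k$ positive integers with sum at most $2M$. So the number of light $k$-sets is at most
$$\binom{N+k-1}k\binom{\lfloor2M\rfloor}k\le(7N/k)^{2k}.$$

For each $s\ge0$ with $M_s=M/4^s\ge1$, let
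$$D_s=\big\lceil8\cdot2^sD+96+32\log(N/M_s)\big\rceil.$$
Join every pair by $D_s$ independent uniform edges to a new table of $\lceil2^{18}D_sM_s\rceil$ cells. The tables together have the required length.

Fix a set of $k\le2M_s$ pairs and reveal its edges one at a time. The probability that more than $D_sk/16$ of them hit an earlier cell is at most
$$2^{D_sk}\Big(\frac k{2^{18}M_s}\Big)^{D_sk/16}=\Big(\frac k{4M_s}\Big)^{D_sk/16}\le\Big(\frac{k}{16N}\Big)^{2k}.$$
The last step uses $k/(4M_s)\le\frac12$ and $D_s/16\ge6+2\log(N/M_s)$. The sum over all light sets is less than 1. We can therefore fix the edges so that the following holds for every $s$:

(∗) In a light set of $k\le2M_s$ pairs, at most $D_sk/8$ edges share their cell with another edge of the set.

Let $P_0$ be the diagram of $z$. Let $P_{s+1}$ consist of the pairs in $P_s$ for which at least half of the stage-$s$ edges share their cell with another edge of $P_s$. By (∗), $|P_s|\le M_s$, so $P_s$ is empty once $M_s<1$. The word $G(z)$ marks, in table $s$, the neighbors of $P_s$. Every $P_s$ is monotone in $z$, and hence so is $G$.

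For $z\ne z'$, put $X_s=P_s\triangle P'_s$. Take the first $s$ with $|X_{s+1}|<|X_s|/2$. Then $|X_s|\ge2^{-s}\|z-z'\|$. A pair of $X_s$ that survives to the next stage lies in $X_{s+1}$, so more than half of the pairs of $X_s$ do not survive. These pairs have at least $D_s|X_s|/4$ edges that are alone in their cells within their own set, $P_s$ or $P_s'$.

By (∗) applied to $X_s$, at least $D_s|X_s|/8$ of those edges are also alone within $X_s$, and hence within $P_s\cup P_s'$. Their cells lie in $G(z)\triangle G(z')$. Finally, $D_s|X_s|/8\ge D\|z-z'\|$. ∎

### 5.3 Picking in Phases

We now begin the proof of Theorem 6. Fix $\beta$ and $\sigma$, and put $t=md$. Fix also a constant $\eta\in(0,\frac14)$, whose required smallness in terms of $\sigma$ appears in Section 5.6.

All further constants depend only on $\beta,\sigma,\eta$. Asymptotic notation refers to $\min(m,d)\to\infty$, and "whp" means with probability $1-o(1)$. The letters $S,S'$ denote sets of at most $d$ items. Since $n/d\le2^m$, for every $C\ge1$ we have
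$$\binom n{\le Cd}\le4^{Ct}.\tag{1}$$

Let $K$ and $L$ be integer constants, and put $v=\lfloor\beta m/L\rfloor$. Every item owns $v$ *balls* in each of $L$ *phases*. Every ball has a sequence of $K$ independent uniform *probes* in $[t]$. Order all probes by phase, then by ball in some fixed way, then by position in the sequence.

Given a set $B$ of balls, start with $Y_0=\emptyset$. In phase $j$, each ball of $B$ in that phase makes its probes in order. It stops when it finds a cell outside $Y_{j-1}$ or has made all $K$ probes. The last probe it makes is *final*. Let $Y_j$ be $Y_{j-1}$ together with the cells probed in phase $j$, and let $Y(B)=Y_L$.

A probe made at cell $c$ in phase $j$ is *wasteful* if

- (W1) an earlier probe made in phase $j$ was also at $c$, or
- (W2) it is a $K$th probe and $c\in Y_{j-1}$.

Let $Z(B)\in\mathbb N^t$ count the wasteful probes at each cell, and put $\phi(B)=\mathbf 1_{Y(B)}+Z(B)$. Let $H(B)$ be the bipartite graph that joins each ball of $B$ to the cells of all its $K$ probes, whether made or not. A set of items stands for the set of all its balls.

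**Lemma 9.** *The following hold for every choice of the probes.*

1. *$Y$ and $Z$ are monotone.*
2. *If $b\notin B$, then $\|\phi(B\cup\{b\})\|\ge\|\phi(B)\|+1$.*
3. *If a cell $c$ is at distance more than $2L$ from $B\triangle B'$ in $H(B\cup B')$, then $\phi(B)_c=\phi(B')_c$.*

*Proof.* Let $B\subseteq B'$. By induction on $j$, every phase-$j$ probe made under $B$ is made under $B'$, and $Y_j(B)\subseteq Y_j(B')$. Hence wasteful probes remain wasteful and non-final probes remain non-final. This proves part 1.

The final probes that are not wasteful are in bijection with $Y(B)$: they are the first probes made at each cell. So $\|\phi(B)\|$ equals $|B|$ plus the number of wasteful non-final probes. The latter number is monotone, which proves part 2.

For part 3 we show by induction on $j$ that, at a cell at distance more than $2j$ from $B\triangle B'$, the same probes are made and the same probes are wasteful during the first $j$ phases. The balls adjacent to such a cell belong to both $B$ and $B'$. All their cells are at distance more than $2j-2$ from $B\triangle B'$, so they have the same status in $Y_{j-1}$ in both runs. These balls therefore make the same probes in phase $j$. Conditions (W1) and (W2) at the cell are then the same in both runs. ∎

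**Lemma 10.** *The constants $K$ and $L$ can be chosen so that the following hold for large $m$.*

1. *Whp $\|Z(S)\|\le\eta t$ for every $S$.*
2. *Let $A\subseteq S$ and $X\subseteq[t]$. Conditioned on any values of the probes of the items outside $A$,*
$$\Pr[Y(S)=X]\le2^{-(h(\beta)-\sigma/2)m|A|}.$$

*Proof.* Both parts will hold when $K$ is large and $L$ is large in terms of $K$. Each ball occupies at most one new cell, so $|Y_j|\le\beta t$ throughout.

For part 1, fix $S$ and reveal its probes in order. Each of at most $t$ balls produces a probe of type (W2) with conditional probability at most $\beta^K$. At most $Kt/L$ cells are probed in one phase, so each of at most $Kt$ probes has type (W1) with conditional probability at most $K/L$. Thus
$$\Pr\big[\|Z(S)\|>\eta t\big]\le2^t\beta^{K\eta t/2}+2^{Kt}(K/L)^{\eta t/2}\le8^{-t}$$
for suitable $K$ and $L$. Now apply (1).

For part 2 we may assume that $|X|\le\beta t$. Put $y_j=\beta(L-j+1)/L$. The event $Y(S)=X$ requires, for every $j$, that $Y_{j-1}\subseteq X$ and $|X\setminus Y_{j-1}|\le y_jt$. Given a history with these properties, the phase-$j$ balls of $A$ act independently. Each has its final probe in $X$ with probability at most
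$$\beta^K+\frac{|X\setminus Y_{j-1}|}{t-|Y_{j-1}|}\le g(y_j),\qquad\text{where }\ g(y)=\beta^K+\frac y{y+1-\beta}.$$
So the probability in question is at most $\prod_jg(y_j)^{v|A|}$.

As $L\to\infty$, the sum $\frac\beta L\sum_j\log g(y_j)$ tends to $\int_0^\beta\log g(y)\,dy$. As $K\to\infty$, this integral decreases to
$$\int_0^\beta\log\frac y{y+1-\beta}\,dy=-h(\beta).$$
Since $v=\beta m/L-O(1)$, part 2 follows. ∎

Fix such $K$ and $L$ from now on.

### 5.4 Far Conflicts

Let $u=\lceil\eta m\rceil$ and $q=ud$. Independently of the probes, every item throws $u$ independent uniform *darts* into $[q]$. Let $\Lambda$ be the $q\times n$ matrix whose column $x$ counts the darts of $x$ in each cell.

**Lemma 11.** *Let $\epsilon=2^{-8(3+1/\eta)}$ and $a=\lceil8/\eta\rceil$. Whp the darts of every set of $k\le\epsilon d$ items cover at least $3uk/4$ cells. In that case, every integer vector $z$ with $\|\Lambda z\|\le4m$ has support of size at most $a$ or more than $\epsilon d$.*

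*Proof.* A fixed $k$-set fails with probability at most $2^{uk}(k/d)^{uk/4}$, and there are at most $(e2^md/k)^k$ such sets. For $u\ge8$ the product is at most $(2^{2+1/\eta}\epsilon^{1/8})^{uk}=2^{-uk}$. The sum over $k\ge1$ is $o(1)$.

If $uk$ darts cover at least $3uk/4$ cells, then at least $uk/2$ cells contain exactly one of them. So a vector with support of size $k\le\epsilon d$ has $\|\Lambda z\|\ge uk/2$. The bound $\|\Lambda z\|\le4m$ then gives $k\le a$. ∎

Say that distinct sets $S,S'$ *conflict* if
$$|Y(S)\triangle Y(S')|\le2m\quad\text{and}\quad\|\Lambda(\mathbf 1_S-\mathbf 1_{S'})\|\le2m.$$
The conflict is *near* if $|S\triangle S'|\le a$, and *far* otherwise. Put $C=2+6/\sigma$.

The next lemma is where the hypothesis on $\log(n/d)$ is used at full strength.

**Lemma 12.** *Fix $\gamma\in(0,1)$. Whp every $S$ lies in a set $W$ with $|W|\le Cd$ such that $|S'\setminus W|<\gamma d$ for every $S'$ that conflicts with a subset of $S$.*

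*Proof.* Start with $W=S$, and keep adding violating sets to $W$. If the conclusion fails, stop as soon as the number $f$ of added items exceeds $6d/\sigma$. At that point $|W|\le Cd$. We have found at most $C/\gamma$ pairs $(T_i,S_i)$ with $T_i\subseteq S$ and $|Y(S_i)\triangle Y(T_i)|\le2m$. The sets $A_i=S_i\setminus(S\cup S_1\cup\dots\cup S_{i-1})$ have sizes at least $\gamma d$, and these sizes sum to $f$.

Fix a candidate configuration. The probes of the items outside $A_i$ determine $Y(T_i)$ and all earlier events. There are $\binom t{\le2m}\le(ed)^{2m}=2^{o(t)}$ words within distance $2m$ of $Y(T_i)$. By Lemma 10, the configuration has probability at most
$$2^{o(t)}\,2^{-(h(\beta)-\sigma/2)mf}.$$

There are at most $4^t$ choices for $S$. There are $2^{O(d)}=2^{o(t)}$ choices for all the sizes $|A_i|$, the sets $T_i$ and the sets $S_i\setminus A_i$. Each $A_i$ has at most
$$\Big(\frac{en}{\gamma d}\Big)^{|A_i|}\le2^{(h(\beta)-\sigma)m|A_i|+O(d)}$$
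choices. As $\sigma mf/2>3t$, the total probability is at most $2^{-t+o(t)}$. ∎

**Lemma 13.** *There are constants $J\in\mathbb N$ and $\gamma\in(0,\epsilon/4)$ for which whp the following holds. No set $W$ with $|W|\le Cd$ supports $J$ vectors $z_1,\dots,z_J\in\{0,\pm1\}^n$ that pairwise differ in at least $\epsilon d/2$ coordinates and satisfy $\|\Lambda z_i\|\le2\gamma q$.*

*Proof.* Choose $\theta>0$ so small that $4^{C/\eta}\,2^C(4\theta/\epsilon)^{\epsilon/4}\le\frac14$. Then choose $J>3^{C/\theta}$, and put $\gamma=\epsilon/(16J)$. Assume the conclusion of Lemma 11, and suppose that such $W$ and $z_i$ exist.

Give each item $x\in W$, and each of its darts, the *pattern* $(z_1(x),\dots,z_J(x))$. Call an item *rare* if at most $\theta d$ items of $W$ have its pattern. The other items have at most $C/\theta$ patterns. By the choice of $J$, two of the vectors agree on all items that are not rare. So at least $\epsilon d/2$ items are rare, and by Lemma 11 their darts cover at least $3\epsilon q/8$ cells.

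In all but $2\gamma qJ=\epsilon q/8$ cells, the patterns of the darts of $W$ sum to zero. Hence there is a set $R$ of $\ell=\lceil\epsilon q/4\rceil$ darts of rare items that lie in distinct cells, each with pattern sum zero.

We bound the probability of this last event. Fix $W$, the patterns and $R$, and reveal all darts outside $R$. Let $\nu_\chi$ be the number of cells in which the revealed darts of $W$ have pattern sum $-\chi$. Then $\sum_\chi\nu_\chi\le q$. A dart $b\in R$ with pattern $\chi(b)$ must fall into one of $\nu_{\chi(b)}$ specified cells. Each pattern occurs at most $\theta q$ times in $R$. By the inequality of arithmetic and geometric means, the probability is at most
$$\prod_{b\in R}\frac{\nu_{\chi(b)}}q\le\Big(\frac1{\ell q}\sum_{b\in R}\nu_{\chi(b)}\Big)^\ell\le\Big(\frac{\theta q}\ell\Big)^\ell\le\Big(\frac{4\theta}\epsilon\Big)^{\epsilon q/4}.$$

There are at most $4^{Cq/\eta}$ choices for $W$, at most $3^{JCd}=2^{o(q)}$ for the patterns, and at most $2^{Cq}$ for $R$. By the choice of $\theta$, the total probability is $o(1)$. ∎

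**Proposition 14.** *Whp there is a monotone map $S\mapsto U_{\rm far}(S)\subseteq S$ with $|U_{\rm far}(S)|\le(a+1)J$ such that, for every far conflict $S,S'$, the set $U_{\rm far}(S)\cup U_{\rm far}(S')$ meets $S\triangle S'$.*

*Proof.* Assume the conclusions of Lemmas 11–13, using in Lemma 12 the constant $\gamma$ from Lemma 13. Consider the vectors $z\in\{0,\pm1\}^n$ with $\|\Lambda z\|\le2m$. By Lemma 11, any two of them differ in at most $a$ coordinates or in more than $\epsilon d\ge2a$ coordinates. So differing in at most $a$ coordinates is an equivalence relation on these vectors.

For each class $Q$ not containing $0$, choose a set $X_Q$ of $a+1$ coordinates in the support of one of its members. This set meets the support of every member of $Q$, and also of every member of $-Q$. We may therefore make the choices so that each $X_Q$ has this meeting property and $X_{-Q}=X_Q$.

Call $Q$ *relevant* to $S$ if it contains $\mathbf 1_T-\mathbf 1_{S'}$ for some far conflict $T,S'$ with $T\subseteq S$. Define
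$$U_{\rm far}(S)=S\cap\bigcup_{Q\text{ relevant to }S}X_Q.$$
This is monotone in $S$.

Let $S,S'$ be a far conflict with $\mathbf 1_S-\mathbf 1_{S'}\in Q$. Then $Q$ is relevant to $S$ and $-Q$ is relevant to $S'$. Some item of $X_Q$ lies in $S\triangle S'$, and this item belongs to $U_{\rm far}(S)\cup U_{\rm far}(S')$.

It remains to bound the size. Suppose that $J$ classes are relevant to $S$. Take a witnessing vector from each, and set its coordinates outside the set $W$ of Lemma 12 to zero. This changes fewer than $\gamma d$ coordinates of each vector. The resulting vectors pairwise differ in at least $(\epsilon-2\gamma)d\ge\epsilon d/2$ coordinates. They satisfy $\|\Lambda z\|\le2m+\gamma q\le2\gamma q$ for large $d$. This contradicts Lemma 13. ∎

### 5.5 Near Conflicts

Call $x\in S$ *crowded in $S$* if there is a set $X\subseteq[n]$, with $x\in X$ and $|X|\le a$, for which the following holds: at least $\sigma m/2$ balls of $x$ are within distance $4L$, in $H(S\cup X)$, of a different ball of $X$. The different ball may also belong to $x$.

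Let $U_{\rm near}(S)$ be the set of items crowded in $S$. It is monotone in $S$.

**Lemma 15.** *Let $m$ be large. If $|S\triangle S'|\le a$ and some $x\in S\setminus S'$ is not crowded in $S$, then*
$$|Y(S)\setminus Y(S')|+\|Z(S)-Z(S')\|\ge r+1.$$

*Proof.* Let $B$ and $B'$ be the sets of balls of $S$ and $S'$, and measure distances in $H(B\cup B')$. Apply the definition with $X=S\triangle S'$. It shows that at least $Lv-\sigma m/2\ge(\beta-\sigma)m\ge r+1$ balls of $x$ are at distance more than $4L$ from every other ball of $B\triangle B'$.

For each such ball $b$, let $V(b)$ be the set of cells within distance $2L$ of $b$. These sets are disjoint. By part 3 of Lemma 9, $\phi(B)$ agrees with $\phi(B'\cup\{b\})$ on $V(b)$, and $\phi(B'\cup\{b\})$ agrees with $\phi(B')$ outside $V(b)$. Part 2 then gives
$$\sum_{c\in V(b)}\big(\phi(B)_c-\phi(B')_c\big)\ge1.$$
So the positive part of $\phi(B)-\phi(B')$ has norm at least $r+1$. That norm is at most the left side of the claimed inequality. ∎

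**Lemma 16.** *Whp $|U_{\rm near}(S)|\le\eta d$ for every $S$.*

*Proof.* We first show that small sets have small neighborhoods. For every $\xi>0$ there is a $\xi'>0$ such that whp, for every $W$ with $|W|\le ad$, any $\xi't$ or fewer vertices of $H(W)$ have at most $\xi t$ neighbors.

The balls among these vertices have at most $K\xi't\le\xi t/2$ neighbors if $\xi'$ is small. For the cells, take a union bound over $W$, the set of cells, and a set of $\lceil\xi t/2\rceil$ adjacent balls. It bounds the failure probability by
$$4^{at}\,2^t\,2^{at}(K\xi')^{\xi t/2},$$
which is $o(1)$ if $\xi'$ is small.

Applying this statement $4L$ times gives a constant $\zeta>0$ for which whp:

(∗∗) If $|W|\le ad$, then every set of at most $(4L+1)\zeta t$ vertices of $H(W)$ has fewer than $\sigma\eta t/2$ vertices within distance $4L$.

Assume (∗∗), and suppose that $S$ has more than $\eta d$ crowded items. Choose a witness $X_x$ for each crowded $x$, and put $X_x=\{x\}$ for the other items of $S$. Let $W=\bigcup_{x\in S}X_x$, so that $S\subseteq W$ and $|W|\le ad$.

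A *link* is a path of length at most $4L$ in $H(W)$ from a ball of some $x\in S$ to a different ball of $X_x$. At least $\sigma\eta t/2$ balls start a link. Take a maximal family of vertex-disjoint links. Every ball that starts a link is within distance $4L$ of this family. By (∗∗), the family has more than $\zeta t$ members.

We show that such a family is unlikely to exist. There are $2^{O(t)}$ choices for $S$, $W$ and a set of $\lceil\zeta t\rceil$ starting balls. There are $d^{O(d)}$ choices for the sets $X_x\subseteq W$.

A given starting ball has at most $am\,(at)^{i-1}t^i$ potential links through $i$ cells, where $1\le i\le2L$. Each is present with probability at most $(K/t)^{2i}$. These probabilities sum to $O(m/t)=O(1/d)$. Vertex-disjoint potential links involve different balls, so they are present independently. The total probability is therefore at most
$$2^{O(t)}\,d^{O(d)}\,\big(O(1)/d\big)^{\zeta t}.$$
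This is $o(1)$, because $t=md$ and both $m$ and $d$ tend to infinity. ∎

### 5.6 Proof of Theorem 6

For large $m$ and $d$, fix probes and darts that satisfy part 1 of Lemma 10, Proposition 14 and Lemma 16. Put
$$U(S)=U_{\rm near}(S)\cup U_{\rm far}(S).$$
Then $U$ is monotone, $U(S)\subseteq S$, and $|U(S)|\le2\eta d$.

Let $G_1,G_2,G_3$ be the maps of Lemma 8 with $(N,M,D)$ equal to $(t,\eta t,2)$, $(q,q,1)$ and $(n,2\eta d,2m)$, respectively. Define $E(S)$ as the concatenation
$$E(S)=\Big(Y(S),\ \ G_1(Z(S)),\ \ G_2(\Lambda\mathbf 1_S),\ \ G_3(\mathbf 1_{U(S)})\Big).$$
All four parts are monotone. Since $q\le2\eta t$ and $\log(n/d)\le m$, the last three parts have total length $O(\eta\log(1/\eta))\,t$, with an absolute implied constant. We take $\eta$ small enough that this is at most $\sigma t$.

Suppose that $S\ne S'$ and $\Delta(E(S),E(S'))\le r$. The two words then differ in fewer than $2m$ positions. The first and third parts show that $S$ and $S'$ conflict. The fourth part shows that $U(S)=U(S')$, so this set lies in $S\cap S'$.

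By Proposition 14, the conflict is near. Moreover, no item of $S\setminus S'$ is crowded in $S$, and no item of $S'\setminus S$ is crowded in $S'$.

Name the two sets so that $S\not\subseteq S'$ and
$$|G_1(Z(S))\setminus G_1(Z(S'))|\ge|G_1(Z(S'))\setminus G_1(Z(S))|.$$
If the sets are nested, the larger one can serve as $S$, by monotonicity. If they are not nested, the first condition holds under either naming.

Since $G_1$ at least doubles distances, the left side is at least $\|Z(S)-Z(S')\|$. Lemma 15 now gives
$$|E(S)\setminus E(S')|\ge|Y(S)\setminus Y(S')|+\|Z(S)-Z(S')\|\ge r+1,$$
a contradiction. By Proposition 2, $E$ is $r$-error-correcting. ∎

## 6 Applications

*Monotone encodings of rate one.* For sparse sets, the requirement of monotonicity costs nothing to first order.

**Corollary 17.** *If $n/d\to\infty$, then $t^*(n,d,0)=(1+o(1))\log\binom nd$. If also $d\to\infty$, then $t^*(n,d,r)=(1+o(1))\log\binom nd$ holds if and only if $r\le(\frac12+o(1))\log(n/d)$.*

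*Proof.* We have $\log\binom nd=(1+o(1))d\log(n/d)$. Every sequence of parameters has a subsequence along which $d$ is constant or tends to infinity. So the first claim follows from Theorems 5 and 4. The second follows from Theorem 4, because $\kappa$ is continuous, equals 1 on $(0,\frac12]$, and is strictly increasing after that. ∎

*Errors in both directions.* The same function $\kappa$ governs the usual two-sided models.

**Corollary 18.** *Let $d\to\infty$ and $\lambda=\log(n/d)\to\infty$. The optimal length of an $(n,d)$-monotone encoding that corrects $(e_0,e_1)$ errors is*
$$(1+o(1))\,\kappa\Big(\frac{e_0+e_1+1}\lambda\Big)\,d\lambda.$$
*The optimal length of one that corrects any $e$ bit flips is*
$$(1+o(1))\,\kappa\Big(\frac{2e+1}\lambda\Big)\,d\lambda.$$
*In particular, arbitrary flips are free exactly up to $e=(\frac14+o(1))\log(n/d)$.*

*Proof.* The first statement follows from Proposition 2 and Theorem 4. For the second, a $2e$-error-correcting encoding has minimum Hamming distance at least $2e+1$, which gives the upper bound. Conversely, minimum distance $2e+1$ forces every insertion to set at least $2e+1$ new cells. The proof of Lemma 3 then applies with $r=2e$. ∎
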